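# An interior-point method for horizontal linear complementarity problems whose average iteration count is logarithmic in the handicap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known iteration bounds of interior-point methods (IPMs) for $P_*(\kappa)$-horizontal linear complementarity problems contain a power of the handicap $\kappa$, which can be exponential in the dimension $n$. We give an IPM that, given $\kappa$ and a point near the central path, finds an exact solution in $\mathcal O((n\ell+\tau)\log K)$ iterations. Here $K=100n(1+\kappa)$, $\tau$ counts the turning points of the central path, and $\ell$ counts the linear pieces of the almost complementary paths. For every $P$-matrix and every right-hand side, the average of this bound over the $2^n$ sign changes of the complementary pairs is $\mathcal O(n^3\log K)$, although sign changes preserve the handicap. For $P$-matrices with nonpositive off-diagonal entries, the same bound holds without averaging. A variant needs no starting point and solves linear complementarity problems with rational data and sufficient matrices in polynomial time, on average over the sign changes. We do not obtain a polynomial worst-case bound for all sufficient matrices.

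## 1 Introduction

We study the $P_*(\kappa)$-horizontal linear complementarity problem (HLCP). Its data are $M,N\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, and the task is to solve

$$-Mx+Ns=q,\qquad xs=0,\qquad (x;s)\ge0. \tag{1}$$

We assume that $\{M,N\}$ is a $P_*(\kappa)$-pair for some $\kappa\ge0$, that is,

$$-Mx+Ns=0\quad\Longrightarrow\quad x^Ts+4\kappa\sum_{i=1}^n\max\{x_is_i,0\}\ge0. \tag{2}$$

The least such $\kappa$ is the *handicap*. For $N=I_n$ we get the standard linear complementarity problem (LCP), and the matrices of finite handicap are the sufficient matrices [1]. They include the positive semidefinite matrices and the $P$-matrices, whose principal minors are all positive.

Kojima *et al.* [2] gave IPMs whose complexity is polynomial in $\kappa$ and the input length. Bai *et al.* [3] introduced eligible kernel functions for linear optimization, and Wang and Bai [4] and Lesaja and Roos [5] carried kernel methods over to $P_*(\kappa)$-problems. Lee *et al.* [6] used doubly exponential barrier terms to obtain $\mathcal O((1+2\kappa)\sqrt n\log n\log\frac{n\mu^0}{\epsilon})$ iterations for large-update methods for (1). However, de Klerk and E.-Nagy [7] showed that the handicap can be exponential in $n$. E.-Nagy and Végh [8] proved that its logarithm is polynomially bounded in the input length, and they replaced $\kappa$ by its best value over row scalings. Ma *et al.* [9] used a theorem of Rump [10] to halve the complementarity gap in $\mathcal O(n^{9/8}\sqrt{1+\kappa})$ iterations, and they pointed to a logarithmic dependence on $\kappa$ as a further goal. For linear optimization, Vavasis and Ye [11] replaced the accuracy factor by a quantity depending only on the matrix. Allamigeon *et al.* [12] replaced it by the lengths of certain simplex paths.

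Our starting point is Lemma 2.3 of [6], by which the Newton matrix is nonsingular under every positive scaling, whatever the handicap. We turn this fact into a centering procedure whose radius of convergence is an absolute constant. We combine it with a barrier update that crosses long regular parts of the central path in one step. With $K:=100n(1+\kappa)$, the results are as follows.

(i) Given $\kappa$ and a point near the central path, the algorithm finds an exact solution in $\mathcal O((n\ell+\tau)\log K)$ iterations (Theorem 4.6). The counts $\ell$ and $\tau$ are introduced in Definition 2.4. The bound never exceeds $\mathcal O(n^22^n\log K)$.

(ii) For every $P$-matrix and every $q$, the average of this bound over the $2^n$ substitutions $(x_i,s_i)\mapsto\pm(x_i,s_i)$ is $\mathcal O(n^3\log K)$ (Theorem 5.2). No averaging is needed if the off-diagonal entries are nonpositive (Corollary 5.3).

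(iii) For every LCP with rational data and a sufficient matrix, a variant that needs no starting point runs in polynomial time on average over these substitutions (Theorem 5.4).

To our knowledge, all earlier bounds for IPMs on general sufficient problems contain a power of the handicap or of its rescaled version. Both quantities are invariant under sign changes, so averaging those bounds gains nothing. We do not bound $\ell$ and $\tau$ polynomially in the worst case.

Several ingredients come from earlier work. The weights in Lemma 3.1 and their $\mathcal O(\sqrt{1+\kappa})$ range are due to Ma *et al.* [9], who use them to analyze Newton's method. We use them inside the algorithm, as levels for soft thresholding [13]. Section 4 is inspired by the polarized segments of [12] and the tropical central path of [14]. Sign-invariant models are classical for pivoting: under nondegeneracy assumptions, Todd [15] proved a quadratic expected bound for a lexicographic Lemke method. The novelty of (ii) and (iii) is therefore that they hold for an IPM. Averaging over orthants by Bézout's theorem follows Dedieu *et al.* [16], who bounded the curvature of the central path in linear optimization.

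Section 2 collects basic facts and states the algorithm. Section 3 treats the centering step. Section 4 treats the barrier update and proves the iteration bound, and Section 5 gives the applications.

Notational conventions: products, powers, absolute values and logarithms of vectors are componentwise. We write $\mathbf e$ for the vector of ones, $D=\operatorname{diag}(d)$, and $\|\cdot\|$ for the Euclidean or spectral norm. Put $A:=(-M,\ N)$, $z:=(x;s)$, $J:=\{1,\dots,2n\}$ and $\gamma:=\sqrt{1+2\kappa}$. The index complementary to $j\in J$ is $j'$, so $z_iz_{i'}=x_is_i$ for $i\le n$. Except in Theorem 5.4, the data are real, and we count arithmetic operations, comparisons and square roots. All implied constants are absolute.

## 2 Preliminaries

A vector $z$ is *feasible* if $Az=q$ and $z\ge0$. The interior-point condition (IPC) says that some feasible $z$ is positive. We assume it in Sections 2 and 4.

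**Lemma 2.1** *Let $w\in\mathbf R^{2n}_{++}$, $p_i:=w_iw_{i'}$, $A(wy)=0$ and $h_i:=y_i+y_{i'}$. Then $\|y\|\le\gamma\sqrt{p_{\max}/p_{\min}}\,\|h\|$.*

*Proof* Since $y_iy_{i'}\le h_i^2/4$, condition (2) gives $-\sum p_iy_iy_{i'}\le\kappa\sum p_ih_i^2$. Hence $\sum p_i(y_i^2+y_{i'}^2)\le(1+2\kappa)\sum p_ih_i^2$. □

In particular, the Newton system $A(wy)=0$, $y_i+y_{i'}=h_i$ is nonsingular, and $A$ has rank $n$. The next lemma is standard [2].

**Lemma 2.2** *Any feasible $y$ and $z$ satisfy*

$$\sum_{j\in J}y_jz_{j'}\le(1+4\kappa)\sum_{i=1}^n(y_iy_{i'}+z_iz_{i'}). \tag{3}$$

*The map $z\mapsto xs$ is an analytic diffeomorphism from the set of positive feasible points onto $\mathbf R^n_{++}$.*

*Proof* Apply (2) to $y-z$. The positive part of its $i$th product is at most $y_iy_{i'}+z_iz_{i'}$, which gives (3). The map is a local diffeomorphism by Lemma 2.1, and it is proper by (3) and IPC. It is thus a covering map between convex sets, and hence bijective. □

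The $\mu$-center $z(\mu)=(x(\mu);s(\mu))$ is the positive feasible point with $xs=\mu\mathbf e$. By (3),

$$y\le\tfrac K8\,z(\mu)\quad\text{for every feasible $y$ with all }y_iy_{i'}\le\mu. \tag{4}$$

Write $z(\mu)=\sqrt\mu\,(d(\mu);d(\mu)^{-1})$. Then $d(\mu)$ is the unique positive solution of

$$-Md+Nd^{-1}=c \tag{5}$$

for $c=q/\sqrt\mu$. Define

$$\operatorname{dist}(d,\tilde d):=\|\log d-\log\tilde d\|_1,\qquad \eta:=1/4800.$$

The derivative $y$ of $\log z(\mu)$ with respect to $\log\mu$ solves the Newton system with $h=\mathbf e$. The derivative of $\log d_i(\mu)$ is $(y_i-y_{i'})/2$, so Lemma 2.1 yields

$$\operatorname{dist}(d(\mu),d(\nu))\le n\gamma\,|\log(\mu/\nu)|. \tag{6}$$

Let $\mathcal A_i$ be the set of feasible $y$ with $y_ky_{k'}=0$ for all pairs $k\ne i$. For a nondegenerate problem, it consists of the almost complementary edges used in complementary pivoting [17].

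**Lemma 2.3** *For each $\mu>0$ there is $y\in\mathcal A_i$ with $y_iy_{i'}=\mu$. The pair $(\alpha_i(\mu),\beta_i(\mu)):=(y_i,y_{i'})$ is unique, and both components are continuous and nondecreasing. The half-line $(0,\infty)$ splits into at most $2^{n-1}$ intervals, on each of which this pair stays on one straight line.*

*Proof* Take the positive feasible points whose $i$th product is $\mu$ and whose other products tend to zero. They are bounded by (4), and any limit point is a suitable $y$.

The difference $\Delta$ of two points of $\mathcal A_i$ has $\Delta_k\Delta_{k'}\le0$ for $k\ne i$. So (2) forces $\Delta_i\Delta_{i'}\ge0$. This proves uniqueness and monotonicity, and continuity follows from $\alpha_i\beta_i=\mu$.

Finally, $\mathcal A_i$ is a union of $2^{n-1}$ polyhedra. The projection of each to the $(y_i,y_{i'})$-plane is convex, and any two of its points are comparable. It therefore lies on a line, and its products form an interval. □

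**Definition 2.4** Let $\ell_i$ be the least number of intervals in Lemma 2.3. Let $\tau_i$ be the number of $\mu>0$ at which the derivative of $x_i(\mu)$ changes sign. Put $\ell:=\sum_i\ell_i$ and $\tau:=\sum_i\tau_i$.

A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Lemma 2.5** (Rump [10]; see Theorem 2.10 in [9]) *Let $H$ be a real square matrix and $\rho\ge0$. Suppose that, for every signature matrix $\Sigma$, all real eigenvalues of $\Sigma H$ have absolute value at most $\rho$. Then, for all distinct $i_1,\dots,i_m$,*

$$|H_{i_1i_2}H_{i_2i_3}\cdots H_{i_mi_1}|\le\bigl((3+2\sqrt2)\rho\bigr)^m.$$

The algorithm stores a pair $(\mu,d)$, which represents the approximate center $\sqrt\mu\,(d;d^{-1})$.

**Algorithm 1** Interior-point algorithm for $P_*(\kappa)$-HLCP

```
Input:
  a number κ for which (2) holds;
  μ^0 > 0 and d^0 > 0 with dist(d^0, d(μ^0)) ≤ η.
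begin
  μ := μ^0; d := d^0;
  loop
    apply JUMP (Section 4) to (μ, d);
    if it returns a solution of (1), stop;
    update (μ, d) by one TRACK step (Section 3) from μ towards μ/2;
  end
end
```

## 3 New centering step

In this section we solve (5) from an approximation $d>0$. Put

$$Q:=MD+ND^{-1},\qquad H:=Q^{-1}ND^{-1},\qquad b:=Q^{-1}(-Md+Nd^{-1}-c).$$

Lemma 2.1 with $w=(d;d^{-1})$ shows that $Q$ is nonsingular. The Newton system has the solution $(Hh;h-Hh)$, so $\|H\|\le\gamma$.

Let $g(t):=t^2/(1+t)$, so that $(1+t)^{-1}=1-t+g(t)$. Then $d(\mathbf e+\xi)$ solves (5) exactly when

$$\xi=F(\xi):=b+Hg(\xi).$$

**Lemma 3.1** (cf. [9]) *In $\mathcal O(n^3)$ operations one can compute $\pi\in\mathbf R^n$ such that $1\le\pi_i\le24\gamma$ and $|H_{ik}|\pi_k\le12\pi_i$ for all $i,k$.*

*Proof* Let $\Theta$ be diagonal with $|\Theta_{ii}|\le\frac12$. Given $h$, put $y:=Hh$ and $f:=h-\Theta y$. The vector $(dy;d^{-1}(h-y))$ lies in the kernel of $A$. Its $i$th product is

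$$y_if_i-(1-\Theta_{ii})y_i^2\le\min\{f_i^2-y_i^2/4,\ f_i^2/2\}.$$

By (2), $\|y\|\le2\gamma\|f\|$, and so $\|h\|\le2\gamma\|f\|$. Thus $\|(I_n-\Theta H)^{-1}\|\le2\gamma$.

It follows that $I_n-\Theta(H+E)$ is nonsingular whenever $\|E\|\le1/(2\gamma)$. Lemma 2.5 therefore applies to $H+E$ with $\rho=2$. Hence every cycle product of $|H+E|/12$ is at most one.

Let $\pi_i$ be the largest product of entries of $|H|/12$ along a walk starting at $i$, where the empty walk has product one. By the case $E=0$, the maximum is attained on a simple path and can be found by the Bellman–Ford algorithm. By definition, $\pi_i\ge1$ and $\pi_i\ge|H_{ik}|\pi_k/12$.

For a simple path from $i$ to $k\ne i$, let $E$ have the single nonzero entry $E_{ki}=\pm1/(2\gamma)$, with the sign chosen so that $|H_{ki}+E_{ki}|\ge1/(2\gamma)$. Closing the path with this entry shows that its product is at most $24\gamma$. □

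Write $\|y\|_\pi:=\max_i|y_i|/\pi_i$. We have $|g'(t)|\le3|t|$ for $|t|\le0.1$. So, if $|\xi|,|\zeta|\le v\le0.1\,\mathbf e$, Lemma 3.1 gives

$$\|F(\xi)-F(\zeta)\|_\pi\le\sum_k\frac{12}{\pi_k}\,3v_k|\xi_k-\zeta_k|\le36\|v\|_1\|\xi-\zeta\|_\pi. \tag{7}$$

The plain iteration $\xi:=F(\xi)$ can overshoot in components of large weight, and then (7) no longer applies. We prevent this by shrinking each component by its current error bound.

**Procedure CENTER.** Put $r:=16\eta=1/300$, $m:=20+\lceil\log_2K\rceil$ and $\xi^0:=0$. For $k=0,\dots,m-1$, compute $f:=F(\xi^k)$ and

$$\xi^{k+1}_i:=\operatorname{sign}(f_i)\max\{|f_i|-2^{-k-2}\pi_i,\ 0\}.$$

Report failure as soon as some $\|\xi^k\|_1>r$, and also if $\|F(\xi^m)-\xi^m\|_\pi>2^{1-m}$. Otherwise return $d^+:=d(\mathbf e+\xi^m)$. In step $k$, each $f_i$ may be rounded with error at most $2^{-k-3}$.

**Lemma 3.2**

(i) *If* (5) *has a positive solution $d^*$ with $\operatorname{dist}(d,d^*)\le8\eta$, then CENTER succeeds.*

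(ii) *If CENTER succeeds, then* (5) *has a positive solution $d^*$, and $\operatorname{dist}(d^+,d^*)\le\eta$.*

*Proof* For (i), write $d^*=d(\mathbf e+\xi^*)$. Then $\|\xi^*\|_1\le r$. We show by induction that

$$|\xi^k|\le|\xi^*|,\qquad\|\xi^k-\xi^*\|_\pi\le2^{-k}.$$

This holds for $k=0$. If it holds for $k$, then (7) with $v=|\xi^*|$ and $36r<\frac18$ gives $\|F(\xi^k)-\xi^*\|_\pi\le2^{-k-3}$. After rounding, $|f_i-\xi_i^*|\le2^{-k-2}\pi_i$. Shrinking by this amount gives $|\xi_i^{k+1}|\le|\xi_i^*|$ and at most doubles the error bound, which completes the induction. In particular $\|\xi^k\|_1\le r$ and $\|F(\xi^m)-\xi^m\|_\pi\le\frac98\,2^{-m}$, so both tests are passed.

For (ii), consider the box $\|\xi-\xi^m\|_\pi\le2^{2-m}$. Its half-widths sum to at most $96n\gamma\,2^{-m}<\eta/2$. By (7), $F$ has Lipschitz constant at most $36(r+\eta)<\frac12$ on the box. By the last test, $F$ maps the box into itself, so it has a fixed point $\xi^*$ there. Then $d^*:=d(\mathbf e+\xi^*)$ solves (5), and $\operatorname{dist}(d^+,d^*)\le2\|\xi^m-\xi^*\|_1\le\eta$. □

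Now let the $P_*(\kappa)$-pair and the vector $c$ in (5) depend on a parameter $u$ between $u_0$ and $u_1$. Suppose that the positive solutions $d_u$ exist and satisfy

$$\operatorname{dist}(d_u,d_{\tilde u})\le\Gamma\,|u-\tilde u|/|u_1-u_0|.$$

**Procedure TRACK.** The input is $d$ with $\operatorname{dist}(d,d_{u_0})\le2\eta$, and all calls of CENTER start from $d$. If CENTER succeeds at $u_1$, return $u_1$ and its output. Otherwise bisect between $u_0$ and $u_1$, keeping a successful end and a failing end, until they differ by at most $\eta|u_1-u_0|/\Gamma$. Return the successful end and its output.

**Lemma 3.3** *TRACK makes $\mathcal O(\log(2+\Gamma))$ calls of CENTER and returns $(u,d^+)$ with $\operatorname{dist}(d^+,d_u)\le\eta$. Either $u=u_1$ or $\operatorname{dist}(d_{u_0},d_u)\ge5\eta$.*

*Proof* By Lemma 3.2, CENTER succeeds at $u_0$, and every successful output has the stated accuracy. At the final failing end $\tilde u$ we have $\operatorname{dist}(d,d_{\tilde u})>8\eta$. Therefore $\operatorname{dist}(d_{u_0},d_u)\ge8\eta-2\eta-\eta$. □

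In Algorithm 1 the parameter is the barrier parameter, and (6) allows $\Gamma=n\gamma$. The pair is fixed, so $Q^{-1}$, $H$ and $\pi$ are computed once per TRACK step. The step then needs $\mathcal O(\log^2K)$ matrix–vector products.

## 4 New barrier update

In this section we define JUMP and derive the iteration bound. Throughout, $\operatorname{dist}(d,d(\mu))\le\eta$, and

$$w:=\sqrt\mu\,(d;d^{-1}),\qquad z:=z(\mu),\qquad\theta:=K^{-3}.$$

Points and scaling vectors are given an extra component with index $0$ and value $1$.

A *basis* is a set $B\subset J$ of $n$ indices for which $A_B$ is nonsingular. Put $\bar B:=\{0\}\cup(J\setminus B)$. The equations $Az=q$ take the tableau form

$$z_j=\sum_{l\in\bar B}t_{jl}z_l,\qquad j\in B.$$

For a scaling vector $v>0$, put $T_{jl}(v):=t_{jl}v_l/v_j$.

We choose $B$ so that $|T_{jl}(w)|\le2$ for all $l\ne0$. This takes $\mathcal O(n^3\log(2n))$ operations, as in [18]. Indeed, run Gaussian elimination on $A\operatorname{diag}(w)$, pivoting on a largest entry of each row. By Hadamard's inequality, the resulting basis has scaled determinant within a factor $n^{n/2}$ of the maximum. Each further pivot on an entry exceeding $2$ in absolute value doubles this determinant.

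Since $z$ is feasible and close to $w$, we also have

$$|T_{jl}(w)|\le6n,\qquad|T_{jl}(z)|\le2|T_{jl}(w)|\qquad(j\in B,\ l\in\bar B).$$

Consider the following linear system for exponents $a\in\mathbf R^{\{0\}\cup J}$:

$$a_0=0,\qquad a_j+a_{j'}=1\quad(j\in J),\qquad a_j=a_l\ \text{ whenever }|T_{jl}(w)|>\theta. \tag{8}$$

**Lemma 4.1** *System* (8) *has at most one solution, and its components lie in $\{0,\frac12,1\}$.*

*Proof* Suppose that the homogeneous system has a solution $f$ with $\|f\|_\infty=1$. Put $y_l:=f_l$ for $l\in\bar B$ and $y_j:=\sum_lT_{jl}(z)f_l$ for $j\in B$. Then $A(zy)=0$, because $f_0=0$. Since $\sum_lT_{jl}(z)=1$,

$$|y_j-f_j|=\Bigl|\sum_lT_{jl}(z)(f_l-f_j)\Bigr|\le8n\theta.$$

Hence $|y_i+y_{i'}|\le16n\theta$. Lemma 2.1 gives $1-8n\theta\le16\gamma n^{3/2}\theta$, which is false. This proves uniqueness.

If $a$ solves (8), put $f_j:=\operatorname{sign}(a_j-\frac12)$ when $a_j\notin\{0,1\}$, and $f_j:=0$ otherwise. This vector solves the homogeneous system, so it vanishes. □

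Thus (8) is solved by propagating values from $a_0$, assigning $\frac12$ to all remaining indices, and checking the result.

**Procedure JUMP.** If (8) has no solution, do nothing. Otherwise put

$$\lambda:=\max_{a_j>a_l}\bigl(|T_{jl}(w)|/\theta\bigr)^{1/(a_j-a_l)}\in[0,1],$$

where an empty maximum is zero.

- If $\lambda>0$, replace $\mu$ by $\lambda\mu$ and each $d_i$ by $\lambda^{a_i-1/2}d_i$. This replaces $w$ by $\lambda^aw$.
- If $\lambda=0$, return the solution $y$ of $Ay=q$ whose nonbasic components are $y_l=w_l$ for $a_l=0$ and $y_l=0$ for $a_l>0$.

Call $(j,l)$ a *cross entry* if $a_j\ne a_l$. Note that $T_{jl}(\lambda^aw)=\lambda^{a_l-a_j}T_{jl}(w)$. So, if $\lambda>0$, all cross entries of $T(\lambda^aw)$ have absolute value at most $\theta$, with equality for at least one. The other entries are unchanged.

**Lemma 4.2** *If $\lambda=0$, then $y$ solves* (1). *If $\lambda>0$, the new vector $d$ is within distance $2\eta$ of $d(\lambda\mu)$.*

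*Proof* Let $\lambda=0$. Then $t_{jl}=0$ whenever $a_j>a_l$, so $y_j=0$ for all $j$ with $a_j>0$. This gives complementarity. For $j\in B$ with $a_j=0$,

$$\frac{|y_j-z_j|}{w_j}\le2\sum_{l\in\bar B,\ a_l=0}\Bigl|1-\frac{z_l}{w_l}\Bigr|+2n\theta\le4\eta+2n\theta<\frac{z_j}{w_j}.$$

Hence $y\ge0$.

Let $\lambda>0$, and let $\tilde z$ solve $A\tilde z=q$ with nonbasic components $\lambda^{a_l}z_l$. For $j\in B$,

$$\frac{\tilde z_j}{\lambda^{a_j}z_j}-1=\sum_{l:\ a_l\ne a_j}T_{jl}(z)(\lambda^{a_l-a_j}-1).$$

Each term has absolute value at most $2\theta$. Thus $\tilde z>0$ and $\|\log\tilde z-\log(\lambda^az)\|_\infty\le8n\theta$. The products $p$ of $\tilde z$ therefore satisfy $|\log(p_i/(\lambda\mu))|\le16n\theta$.

Move $\log p$ linearly to $\log(\lambda\mu)\,\mathbf e$. Lemmas 2.1 and 2.2 give $\|\log\tilde z-\log z(\lambda\mu)\|\le32\gamma n^{3/2}\theta$. Consequently,

$$\operatorname{dist}\bigl((\lambda^{a_i-1/2}d_i(\mu))_{i\le n},\ d(\lambda\mu)\bigr)\le8n^2\theta+23\gamma n^2\theta<\eta.$$

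Adding the previous error $\eta$ completes the proof. □

Lemmas 3.3 and 4.2 show that Algorithm 1 is well defined and that its output solves (1). To count its iterations, we first show that the smallness of cross entries does not depend much on the basis.

**Lemma 4.3** *Let $B$ and $B^*$ be bases with tableaux $T$ and $T^*$, let $v>0$, and let $a$ be any vector of exponents. Suppose that all entries of $T(v)$ are at most $C\ge1$, and all cross entries of $T^*(v)$ are at most $\delta$, in absolute value. Then all cross entries of $T(v)$ have absolute value at most $(n+1)(n+2)C^2\delta$.*

*Proof* Let $\mathcal L$ be the space of $y\in\mathbf R^{\{0\}\cup J}$ with $A(vy)_J=y_0q$. Fix $l\in\bar B$, and take $y\in\mathcal L$ with $y_l=1$ and all other components in $\bar B$ zero. Then $y_j=T_{jl}(v)$ for $j\in B$, and $\|y\|_\infty\le C$.

Obtain $\bar y$ from $y$ by setting to zero all components $k$ with $a_k\ne a_l$. Let $\tilde y\in\mathcal L$ agree with $\bar y$ on $\bar B^*$. For $k\in B^*$, the difference $\tilde y_k-\bar y_k$ is, up to sign, a sum of terms $T^*_{km}(v)y_m$ over cross entries. Thus

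$$\|\tilde y-\bar y\|_\infty\le\delta_1:=(n+1)C\delta.$$

On $\bar B$ we have $\bar y=y$, so $|\tilde y_j-y_j|\le(n+1)C\delta_1$ for $j\in B$. If $a_j\ne a_l$, then $\bar y_j=0$, and so $|y_j|\le\delta_1+(n+1)C\delta_1$. □

Next, the almost complementary paths provide a piecewise monomial model of the central path.

**Lemma 4.4** *There are a continuous function $\omega:(0,\mu^0]\to\mathbf R^{2n}_{++}$ and a set $\mathcal C\subset(0,\mu^0]$ of $\mathcal O(\ell)$ points, containing $\mu^0$, with the following properties.*

(i) *$2/K\le z_j(\nu)/\omega_j(\nu)\le K/2$ for all $j$ and $\nu$.*

(ii) *On each component of $(0,\mu^0]\setminus\mathcal C$, called a gap, $\omega_j(\nu)$ is a constant multiple of $\nu^{a_j}$, where $a_j\in\{0,\frac12,1\}$ and $a_j+a_{j'}=1$.*

(iii) *On each gap there is a basis $B^*$ such that all entries of $T^*(\omega(\nu))$ have absolute value at most $K^2$ throughout the gap.*

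*Proof* By (4), $\alpha_i(\nu)\le\frac K8x_i(\nu)$ and $\beta_i(\nu)\le\frac K8s_i(\nu)$. Since $\alpha_i\beta_i=x_is_i=\nu$, the reverse inequalities hold with the same factor.

Fix $i$ and a linear piece of $(\alpha_i,\beta_i)$ over an interval $(\nu_1,\nu_2]\subset(0,\mu^0]$. Let its endpoints be $(\alpha^1,\beta^1)\le(\alpha^2,\beta^2)$, taking a limit if $\nu_1=0$. By symmetry, assume $\alpha^1/\alpha^2\ge\beta^1/\beta^2$. Define

$$\omega_i(\nu):=\max\{\alpha^1,\ \alpha^2\sqrt{\nu/\nu_2}\},\qquad\omega_{i'}(\nu):=\nu/\omega_i(\nu).$$

Then $\omega_i=\alpha_i$ at the endpoints, so $\omega$ is continuous across pieces. The point $(\alpha,\beta)=(1-u)(\alpha^1,\beta^1)+u(\alpha^2,\beta^2)$ satisfies $u\le\beta/\beta^2\le\alpha/\alpha^2$. Hence $u\le\sqrt{\nu/\nu_2}\le\alpha/\alpha^2$, and

$$\omega_i\le\alpha\le\alpha^1+u\alpha^2\le2\omega_i.$$

This proves (i). Altogether, $\omega_1,\dots,\omega_n$ have at most $2\ell$ breakpoints.

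Now consider

$$\phi:=\max_B\ \log\Bigl(|\det A_B|\prod_{j\in B}\omega_j(\nu)\Bigr)$$

as a function of $\log\nu$. It is piecewise linear, with slopes in $\frac12\mathbf Z\cap[0,n]$, and it is convex between the breakpoints of $\omega$. Where $k$ of $\omega_1,\dots,\omega_n$ have a breakpoint, the slope for each basis changes by at most $k$. So the slope of $\phi$ drops there by at most $k$. Its total decrease is thus at most $2\ell$, and its total increase is at most $2\ell+n$. As $\ell\ge n$, the function $\phi$ has $\mathcal O(\ell)$ breakpoints.

Let $\mathcal C$ consist of $\mu^0$ and the breakpoints of $\omega$ and $\phi$. Then (ii) holds. A basis $B^*$ that attains the maximum at one point of a gap attains it on the whole gap. By Cramer's rule, $|T^*_{jl}(\omega(\nu))|\le1$ for $l\ne0$. The feasibility of $z(\nu)$ and (i) give $|T^*_{j0}(\omega(\nu))|\le(n+1)K\le K^2$. □

Put $R:=K^{22}$. Call $\nu\in(0,\mu^0]$ *calm* if $[\nu/R,R\nu]$ contains no point of $\mathcal C$. The calm points of a gap form an interval.

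**Lemma 4.5** *In each gap, at most one iteration of Algorithm 1 starts at a calm value of $\mu$.*

*Proof* Let $\mu$ be calm, and take $a$ and $B^*$ from its gap, with $a_0:=0$. Let $\nu=\sigma\mu$ be any calm point of this gap.

A cross entry of $T^*(\omega(\cdot))$ is a monomial whose exponent has absolute value at least $\frac12$. It is bounded by $K^2$ at both $\nu/R$ and $R\nu$, so it is bounded by $K^2R^{-1/2}=K^{-9}$ at $\nu$. The vector $v:=\sigma^aw$ satisfies $v/\omega(\nu)=w/\omega(\mu)$, whose components lie in $[1/K,K]$. Hence the cross entries of $T^*(v)$ are bounded by $K^{-7}$. If all entries of $T(v)$ are bounded by $6n$, Lemma 4.3 gives

$$|T_{jl}(\sigma^aw)|\le216n^4K^{-7}<\theta\qquad\text{whenever }a_j\ne a_l. \tag{9}$$

Taking $\sigma=1$, we see that $a$ solves (8). By Lemma 4.1, JUMP uses these exponents. If $\lambda=0$, the algorithm stops. Otherwise all entries of $T(\lambda^aw)$ are bounded by $6n$, and some cross entry has absolute value $\theta$. By (9), $\lambda\mu$ is not a calm point of this gap. Since $\lambda\mu\le\mu$, it lies below all of them. □

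**Theorem 4.6** *Let* (1) *be a $P_*(\kappa)$-HLCP satisfying IPC. From any input with $\operatorname{dist}(d^0,d(\mu^0))\le\eta$, Algorithm 1 returns an exact solution after*

$$\mathcal O\Bigl(\bigl(n\ell+\min\{\tau,\ n\ell\sqrt\kappa\}\bigr)\log K\Bigr)$$

*iterations. Each iteration takes $\mathcal O(n^3\log(2n)+n^2\log^2K)$ operations.*

*Proof* The cost of an iteration was determined above. By Lemma 4.5, only $\mathcal O(\ell)$ iterations end at a calm value. If an iteration ends at a value that is not calm, its TRACK step crosses an interval contained in

$$U:=(0,\mu^0]\cap\bigcup_{\nu\in\mathcal C}[\nu/R,\ 2R\nu].$$

These intervals have disjoint interiors. By Lemma 3.3, each of them has endpoint ratio $2$ or carries at least $5\eta$ of the total variation $V$ of $\log d(\cdot)$ on $U$, measured in the $1$-norm. The logarithmic length of $U$ is $\mathcal O(\ell\log K)$. So the number of iterations is $\mathcal O(\ell\log K+V)$.

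By (6), $V=\mathcal O(n\gamma\ell\log K)$. For a second estimate, split $U$ into $\mathcal O(\ell)$ intervals of endpoint ratio at most $2R^2$. For fixed $i$, cut them also at the turning points of $x_i$. This gives $\mathcal O(\ell)+\tau_i$ intervals on which $x_i$ is monotone. For $\nu\le\mu$, inequality (4) applied to $x_i$ and to $s_i$ gives

$$K^{-1}\le x_i(\mu)/x_i(\nu)\le K\mu/\nu.$$

Hence $\log d_i=\log x_i-\frac12\log\mu$ has variation $\mathcal O(\log K)$ on each interval. Summing over the intervals and over $i$ gives $V=\mathcal O((n\ell+\tau)\log K)$. The two estimates together prove the bound. □

**Remark 4.7** By Lemma 3.3 and (6), Algorithm 1 also halves $\mu$ within $\mathcal O(n\sqrt{1+\kappa})$ iterations. It thus retains the worst-case square-root dependence of [9].

Any positive feasible point, with products $p$, can serve as a start. Dividing $s$ by $p$ makes it a center and multiplies $1+4\kappa$ by at most $p_{\max}/p_{\min}$. This leaves $\ell$ unchanged, while $\tau$ then refers to the rescaled problem.

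## 5 Application to sign changes and special matrices

For $\sigma\in\{\pm1\}^n$, put $\Sigma:=\operatorname{diag}(\sigma)$. Let *problem $\sigma$* be (1) with the pair $\{M\Sigma,N\Sigma\}$ and the same $q$. It has the same handicap. For $N=I_n$ it is the LCP with data $(\Sigma M\Sigma,\Sigma q)$. Let $\mathcal S$ be the set of $\sigma$ for which problem $\sigma$ satisfies IPC.

We use two forms of Bézout's theorem [19]. A square polynomial system has at most as many isolated complex solutions as the product of its degrees. A system of $n$ equations in $(y,u)\in\mathbf C^{n-1}\times\mathbf C$, each of degree at most two in $y$ and at most one in $u$, has at most $n2^{n-1}$ isolated solutions.

**Lemma 5.1** *For every $P_*(\kappa)$-pair, every $q$ and every $i$,*

$$\sum_{\sigma\in\mathcal S}\tau_i(\sigma)\le n2^{n-1},\qquad\sum_{\sigma\in\mathcal S}\ell_i(\sigma)\le(n+2)2^{n-1}.$$

*Proof* Multiply the central path of problem $\sigma$ by $(\sigma;\sigma)$. We obtain a branch of the curve

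$$Az=q,\qquad x_ks_k=x_1s_1\quad(k=2,\dots,n). \tag{10}$$

Different $\sigma$ give disjoint branches. The Newton matrix is nonsingular on each branch. So near each of its points, the complex solution set of (10) is a smooth curve parametrized by $\mu$.

By Cramer's rule, the derivative of $x_i$ vanishes exactly where a polynomial $P_i(z)$ vanishes. This polynomial has degree at most $n$ and does not depend on $\sigma$. At a turning point, the derivative is analytic and not identically zero. The point is therefore an isolated solution of (10) together with $P_i=0$. Bézout's theorem gives the first bound.

For the second bound, assume first that every complementary set of $n$ columns of $A$ is a basis, and that the associated basic variables are all nonzero. Choose a vanishing variable in each pair $k\ne i$; there are $2^{n-1}$ choices. Each choice cuts out a line in $\{Az=q\}$ on which none of the remaining $n+1$ variables vanishes identically. Their zeros divide the line into at most $n+2$ open pieces, each of which is feasible for at most one $\sigma$. For each $\sigma$, these pieces cover the curve $(\alpha_i,\beta_i)$ up to finitely many points. This proves the bound under our assumption.

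In general, consider the pair $\{M+\delta N,N+\delta M\}$ for small $\delta>0$. If $(x;s)$ is in its kernel, then $(x-\delta s;s-\delta x)$ is in the kernel of $A$, and

$$(x-\delta s)(s-\delta x)=(1+\delta^2)xs-\delta(x^2+s^2).$$

So the new pair satisfies (2), and each nonzero vector in its kernel has a positive product. In particular, all complementary column sets are bases. A generic small change of $q$ makes all their basic variables nonzero.

Let both perturbations tend to zero. For $\sigma\in\mathcal S$, IPC persists, with convergent positive feasible points. By (3), the almost complementary points with a given product $\mu$ stay bounded. By the uniqueness in Lemma 2.3, the curves $(\alpha_i,\beta_i)$ converge pointwise. Pass to a subsequence on which, for every $\sigma$, the number of pieces is constant and the breakpoints converge in $[0,\infty]$. Collinearity is preserved in the limit, so the limit curve has no more pieces than the perturbed ones. □

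**Theorem 5.2** *Fix a $P_*(\kappa)$-pair and $q$. For $\sigma\in\mathcal S$, let $k(\sigma)$ be the number of iterations of Algorithm 1 on problem $\sigma$, from any input as in Theorem* 4.6. *Then*

$$2^{-n}\sum_{\sigma\in\mathcal S}k(\sigma)=\mathcal O(n^3\log K),\qquad\max_{\sigma\in\mathcal S}k(\sigma)=\mathcal O(n^22^n\log K).$$

*If $N=I_n$ and $M$ is a $P$-matrix, then $\mathcal S$ contains all $2^n$ sign vectors.*

*Proof* Insert Lemma 5.1 into Theorem 4.6, using $\ell_i\le2^{n-1}$ for the second estimate. If $M$ is a $P$-matrix, so is $\Sigma M\Sigma$. It then maps some positive vector to a positive vector [17], which implies IPC. □

**Corollary 5.3** *Let $N=I_n$, and let $M$ be a $P$-matrix with nonpositive off-diagonal entries and handicap at most $\kappa$. For every $q$ and every input as in Theorem* 4.6, *Algorithm 1 stops after $\mathcal O(n^3\log K)$ iterations.*

*Proof* We use the standard properties of these matrices [17, Section 3.11]. The derivative of $x(\mu)$ is $(M+\operatorname{diag}(s/x))^{-1}x^{-1}$. It is positive because this inverse is nonnegative. Hence $\tau=0$.

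Fix $x_i=u\ge0$. The LCP in the other variables has a unique solution, which is the least element of its feasible set. Its constant term is nonincreasing in $u$, so the solution is nondecreasing. The support therefore changes at most $n-1$ times, and between changes $s_i$ is affine in $u$. Thus $\ell_i\le n$, and Theorem 4.6 applies. □

The corollary covers the triangular matrices of exponential handicap in [7]. Our last theorem removes the starting point and IPC, at the price of a dependence on the input length.

**Theorem 5.4** *Let $N=I_n$, let $M$ and $q$ be rational of encoding length $L$, and let an integer $\kappa$ satisfying* (2) *be given. Put $\bar L:=L+\log(1+\kappa)$. There is a deterministic algorithm that solves the LCP or shows that it has no solution, using TRACK steps and one linear feasibility problem. Averaged over all $2^n$ problems $\sigma$, it makes $\mathcal O(n^2\bar L)$ TRACK steps, and its running time in the Turing model is polynomial in $\bar L$.*

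By [8], for a sufficient matrix one may take $\log(1+\kappa)$ polynomial in $L$. The average time is then polynomial in $L$.

*Proof* We follow the positive solution $x(u)$ of

$$x^{-1}-x=u(Mx+q),\qquad0\le u\le\bar u:=2^{\lceil C\bar L\rceil}, \tag{11}$$

where $C$ is a large absolute constant. This is (5) for the $P_*(\kappa)$-pair $\{I_n+uM,I_n\}$ with $c=uq$. Since $I_n+uM$ is a $P$-matrix, $x(u)$ exists and is unique. Moreover, $x(0)=\mathbf e$.

*Bounds on the path.* From (11), $u\,x_i(Mx)_i\le1+\frac12u^2q_i^2-\frac12x_i^2$. So (2) gives

$$\|x\|^2\le(1+4\kappa)(2n+u^2\|q\|^2).$$

Together with (11), this yields $|\log x_i(u)|=\mathcal O(\bar L)$. The derivative of $\log x(u)$ is $-H(x(Mx+q))$, where $H$ is the matrix of Section 3 at $d=x$. Its norm is at most $2^{\mathcal O(\bar L)}$.

We apply TRACK repeatedly, always towards $\bar u$, with $\log\Gamma=\mathcal O(\bar L)$. We bisect on a fixed dyadic grid of mesh $2^{-\mathcal O(\bar L)}$, and we round inside CENTER as permitted. After each step we round $d$ to within distance $\eta$, which the input tolerance of TRACK allows. Each step then takes time polynomial in $\bar L$. By Lemma 3.3, there are at most $1+V/(5\eta)$ steps, where $V$ is the sum of the total variations of the functions $\log x_i(u)$.

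*The average of $V$.* Let $x^\sigma(u)$ be the path of problem $\sigma$. The vector $y=\sigma x^\sigma(u)$ satisfies

$$1-y_k^2=u\,y_k(My+q)_k,\qquad k=1,\dots,n,$$

and this system does not depend on $\sigma$. Fix $i$ and a level $\alpha>0$. Every pair $(\sigma,u)$ at which $x_i^\sigma(u)=\alpha$ with nonzero derivative gives an isolated solution of the system with $y_i=\alpha$ or $y_i=-\alpha$ substituted. Different pairs give different solutions. By the second form of Bézout's theorem, there are at most $n2^n$ such pairs.

The total variation of $\log x_i^\sigma$ is the integral, over $\log\alpha$, of the number of these crossings. Only levels with $|\log\alpha|=\mathcal O(\bar L)$ occur. The average variation is therefore $\mathcal O(n\bar L)$ for each $i$, and the average of $V$ is $\mathcal O(n^2\bar L)$.

*Rounding.* At the end we know a vector $d$ within a factor $2$ of $x:=x(\bar u)$. Put $Z:=\{i:d_i^2\le1/\bar u\}$, and solve the linear system

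$$y\ge0,\qquad My+q\ge0,\qquad y_i\le0\ \ (i\in Z),\qquad(My+q)_i\le0\ \ (i\notin Z). \tag{12}$$

Every solution of (12) solves the LCP. Conversely, suppose that the LCP has a solution $x^*$. We may take $\|x^*\|\le2^{\mathcal O(L)}$. By (11) and the complementarity of $x^*$,

$$\bar u\,(x-x^*)_i\,(M(x-x^*))_i\le1-x_i^2+x_ix_i^*\le1+\tfrac12(x_i^*)^2-\tfrac12x_i^2.$$

So (2) gives $\|x\|^2\le(1+4\kappa)(2n+\|x^*\|^2)$, a bound independent of $C$. By (11), $x$ violates each inequality of (12) by at most $\max\{2\bar u^{-1/2},\|x\|/\bar u\}$.

By Farkas' lemma and Cramer's rule, every point violates some inequality of an infeasible system of encoding length $\mathcal O(L)$ by at least $2^{-\mathcal O(L)}$; see [20]. Hence (12) is feasible when $C$ is large enough. It is solved in polynomial time by linear programming. □

**Remark 5.5** The handicap in these theorems cannot in general be removed by the row scalings of [8]. For $0<\delta<1$, define a $3\times3$ $P$-matrix by $(Mx)_i=\delta x_i+x_{i+1}$, with indices modulo $3$. For any positive row factors $\rho$, some $i$ has $\rho_i\ge\rho_{i+1}$. The vector with $x_i=1$, $x_{i+1}=-1$ and $x_{i+2}=0$ then shows that $1+4\kappa\ge(1-\delta)/\delta$. The same holds for every matrix with this principal submatrix and for all its sign changes. For rational $\delta$, this lower bound can be exponential in the input length.
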